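# When Is Distributed Frank-Wolfe Optimal for Kernel SVM?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel SVM with examples spread over $N$ nodes is a main application of the distributed Frank-Wolfe (dFW) algorithm of Bellet et al. With $d$-bit examples, dFW solves the L2-SVM dual to additive error $\epsilon$ using $O(Nd/\epsilon)$ bits, whatever the number $n$ of examples. We determine how far this can be improved when $\epsilon$ is small, $c_0\log(N/\epsilon)\le d\le\epsilon^{-2}$ and $n\ge (N/\epsilon)^{c_0}$, for an absolute constant $c_0$. For the Gaussian kernel on a worst-case set of admissible points, every randomized message-passing protocol on every connected network needs
$$\Omega\Big(N\sqrt{d\,\min\{d,\log n\}}\,/\,\epsilon\Big)$$
bits. This holds even if examples are assigned to nodes at random and each node only outputs its own weights. We give a public-coin protocol, valid for every normalized kernel, that matches this bound up to a constant on networks of bounded diameter and up to $O(\sqrt{\log 2D})$ on networks of diameter $D$. We also show that deterministic protocols need $\Omega(Nd/\epsilon)$ bits. In this range, dFW can therefore be beaten, but only with randomness and only by a cost that depends on $n$.

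## 1 Introduction

A linear model can be sent over a network as one vector, however many examples were used to build it. A kernel model is stored as a list of support vectors, so the obvious way to share it is to send the list. The dFW algorithm of Bellet et al. (2014) keeps this list short. It broadcasts one example per iteration and stops after $O(1/\epsilon)$ iterations, for a total cost of $O(Nd/\epsilon)$.

Bellet et al. complement dFW with an $\Omega(d/\epsilon)$ lower bound. That bound concerns deterministic algorithms and is proved for $d=1/(6\epsilon)$. It grows with the diameter of the network rather than with $N$. It also assumes that some node ends up with all the selected atoms, and what it measures is the cost of delivering them. This leaves open whether every node must really receive $1/\epsilon$ examples, and whether the independence from $n$ has a price.

In this paper, we answer these questions for the kernel SVM problem that they study. Let $\ell=\min\{d,\log n\}$ and let $D$ be the diameter of the network. For absolute constants $\epsilon_0$ and $c_0$, consider the range
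$$\epsilon\le\epsilon_0,\qquad c_0\log(N/\epsilon)\le d\le\epsilon^{-2},\qquad n\ge(N/\epsilon)^{c_0}.\tag{1}$$
In this range, and in the message-passing model of Section 2, the following bounds on the number of bits hold on every connected network, up to constant factors.

| Protocols | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $Nd/\epsilon$ | $Nd/\epsilon$ (dFW) |
| Randomized | $N\sqrt{d\ell}/\epsilon$ | $N\sqrt{d\ell\log 2D}/\epsilon$ |
| Randomized, support collected at one node | $(N\sqrt{d\ell}+Dd)/\epsilon$ | $(N\sqrt{d\ell\log 2D}+Dd)/\epsilon$ |

The lower bounds use the Gaussian kernel on a suitable set of at most $2^d$ points of $\mathbb R^d$, and allow any number of rounds. The upper bounds hold for every positive semidefinite kernel with diagonal at most one.

Two consequences stand out. First, on a star or a complete graph, the best possible saving over dFW is a factor $\Theta(\sqrt{d/\ell})$. Once $N\ge\sqrt{d/\ell}$, this saving is available even when the support must be collected. Second, taking $n=2^d$ shows that any guarantee independent of $n$ is $\Omega(Nd/\epsilon)$. Among protocols with such a guarantee, randomized or not, dFW is optimal in $N$, $d$ and $\epsilon$ together.

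**Outline.** Section 2 states the problem and the model. Section 3 presents the new protocol, and Section 4 proves the lower bounds. Section 5 discusses earlier work and Section 6 concludes.

**Notations.** We write $[k]=\{1,\dots,k\}$, $\Delta$ for the unit simplex, and $\log$ for the binary logarithm. The divergence $\mathrm{KL}$ and the mutual information $I$ are in nats. The operator $\mathrm{rd}_\delta$ rounds a real number to an adjacent multiple of $\delta$, without bias and with fresh randomness. The variance of $\mathrm{rd}_\delta(x)$ is at most $\delta^2/4$, and at most $\delta x$ when $x\ge0$.

## 2 Kernel SVM and the dFW Algorithm

Let $\mathcal X$ be a public set of at most $2^d$ points, so that a point is described by $d$ bits. Let $K$ be a public positive semidefinite kernel on $\mathcal X$ with $K(x,x)\le1$. The Gaussian kernel is $K(x,x')=\exp(-\|x-x'\|^2/2)$. The data are a nonempty multiset of at most $n$ examples $(x_j,y_j)\in\mathcal X\times\{\pm1\}$. Given $C\ge1$, the dual of the L2-loss SVM is
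$$\min_{\alpha\in\Delta}\ f(\alpha)=\alpha^\top H\alpha+\frac{\|\alpha\|_2^2}{C},\qquad H_{jj'}=y_jy_{j'}\big(K(x_j,x_{j'})+1\big).\tag{2}$$
We write $f^*$ for the optimal value and call $\alpha\in\Delta$ an *$\epsilon$-solution* if $f(\alpha)\le f^*+\epsilon$. None of our constants depends on $C$.

**Communication model.** The examples are split among the $N\ge2$ nodes of a public connected graph. Nodes exchange bits over first-in first-out edges and have access to public coins. Whether a node next sends a bit, waits for a bit or halts, and on which edge, is determined by the coins and by the bits it has sent and received so far. This convention rules out free signalling through silence or through the choice of an edge.

Each node outputs the weights of its own examples. On every input, these weights must form an $\epsilon$-solution with probability at least $2/3$. The *cost* is the expected total number of bits, maximized over inputs. In the *collected* version of the problem, exactly one node must also output the list of examples with nonzero weight.

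Let $\tau_v$ be the sequence of bits sent and received by node $v$. Once the coins are fixed, $\tau_v$ is the transcript of a deterministic two-party protocol between $v$ and the rest of the network. These transcripts are prefix-free, so their entropy is at most their expected length. Moreover, $\sum_v|\tau_v|$ is at most twice the number of bits sent.

**The cost of dFW.** Frank-Wolfe finds an $\epsilon$-solution of (2) in $O(1/\epsilon)$ iterations, even if each linear subproblem is solved with additive error $\epsilon/2$ (Jaggi, 2013; Freund and Grigas, 2016). An iteration of dFW can pass the best rounded gradient entry and its example up a spanning tree, then announce the winner. For $d\ge\log(1/\epsilon)$, this is a deterministic protocol of cost $O(Nd/\epsilon)$ for both versions of the problem.

## 3 A Protocol Based on Sampling and Sketching

### 3.1 Basic Algorithm

A gradient of (2) can be estimated from a few broadcast examples, or from a few shared random features. Our protocol uses the features only to estimate the error left by the examples, so that the two variance reductions multiply. With $\rho$ examples and $r$ features per iteration, an accelerated method reaches error $O(1/(\rho r))$. An example costs $d$ bits per edge, while a feature costs $O(\log 2D)$ bits per edge on average. Balancing these costs produces the square root of $d$.

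A *feature pair* is a pair of random vectors $(\varphi,\psi)$, indexed by the examples, such that
$$\mathbb E\,\varphi_j\varphi_{j'}=\mathbb E\,\psi_j\varphi_{j'}=H_{jj'},\qquad\psi_j^2\le6,\tag{3}$$
and such that the owner of example $j$ can compute $\varphi_j$ and $\psi_j$ from the public coins.

Such a pair always exists. Let $G$ be a centered Gaussian process on $\mathcal X$ with covariance $K+1$, and put $\varphi_j=y_jG(x_j)$ and $\psi_j=\sqrt{\pi H_{jj}/2}\,\operatorname{sgn}\varphi_j$. Then (3) follows from $\mathbb E[\varphi_{j'}\mid\varphi_j]=H_{jj'}\varphi_j/H_{jj}$. For the Gaussian kernel, the features of Rahimi and Recht (2007) give a pair that is cheap to evaluate:
$$\varphi_j=\psi_j=y_j\big(\sqrt2\cos(\langle w,x_j\rangle+\vartheta)+\varsigma\big).$$
Here $w$ is standard normal, $\vartheta$ is a uniform angle and $\varsigma$ is a uniform sign, all independent.

Fix a rooted spanning tree with $h\le D+1$ levels, and set
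$$\nu=\frac{\epsilon}{1500},\quad b=\log 2D,\quad R=\Big\lceil\sqrt{48\ln n/\nu}\Big\rceil,\quad r=\Big\lceil\sqrt{d/(b\nu)}\Big\rceil,\quad\rho=\frac1{\nu r},$$
$$\lambda_t=\frac t{24},\qquad\Lambda_t=\sum_{i=1}^t\lambda_i=\frac{t(t+1)}{48},\qquad\sigma_t^2=\frac4{\rho(t+1)}.$$
For a sequence $p^0,p^1,\dots$, define $\mathrm{avg}_t(p)=\big(\sum_{i=1}^{t-1}\lambda_ip^i+\lambda_tp^{t-1}\big)/\Lambda_t$. Coordinate $j$ of every vector below is stored by the owner of example $j$.

> **Algorithm 1.** Start with $L=0$. For $t=1,\dots,R$:
>
> 1. *Normalize.* Agree on $\tilde Z\in[Z,e^\nu Z]$, where $Z=\sum_je^{-L_j}$. Set $\tilde p^{t-1}_j=e^{-L_j}/\tilde Z$.
> 2. *Sample.* Set $\hat p_j^{t-1}=\mathrm{rd}_{1/\rho}(\tilde p_j^{t-1})$ and broadcast $\rho\hat p_j^{t-1}$ copies of example $j$. Let $\tilde q=\mathrm{avg}_t(\tilde p)$, $\hat q=\mathrm{avg}_t(\hat p)$ and $z=\tilde q-\hat q$.
> 3. *Sketch.* For each $l\in[r]$, draw a fresh feature pair $(\varphi^l,\psi^l)$. Each node applies $\mathrm{rd}_{\sigma_t/\sqrt N}$ to the sum of $z_j\varphi_j^l$ over its examples. The results are added exactly along the tree. The root applies $\mathrm{rd}_{\sigma_t}$ to the total and broadcasts the result $m_l$.
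> 4. *Update.* Set $g^t=2\big(H\hat q+\tilde q/C+\frac1r\sum_lm_l\psi^l\big)$ and $L\leftarrow L+\lambda_tg^t$.
>
> Compute $\tilde p^R$ as in step 1. Output $\sum_{t=1}^R\lambda_t\tilde p^t/\Lambda_R$, after correcting its total mass to one.

Step 4 needs no communication, because the examples in the support of $\hat q$ have all been broadcast. Appendix A specifies step 1 and the final correction.

**Theorem 1.** *Let $\epsilon\le1/2$, $n\ge2$ and $d\ge\log(1/\epsilon)$. For every kernel as in Section 2 and every connected network, there is a public-coin protocol whose output $\alpha\in\Delta$ satisfies $\mathbb Ef(\alpha)\le f^*+\epsilon/20$ and whose cost is*
$$O\Big(\frac N\epsilon\min\Big\{d,\ \sqrt{d\,\log n\,\log 2D}\Big\}\Big).$$
*In particular, $\alpha$ is an $\epsilon$-solution with probability at least $19/20$.*

*Proof.* If $b\log n>d$, run dFW. Otherwise run Algorithm 1. Appendix A proves the error bound and shows that each of its $R$ iterations sends $O(N\sqrt{bd/\epsilon})$ bits in expectation. The last statement is Markov's inequality. ∎

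### 3.2 A Sparse Variant

The output of Algorithm 1 is dense. A final sampling step, as in Maurey's lemma, recovers the sparsity of dFW.

**Lemma 1.** *Under the assumptions of Theorem 1, the collected version can be solved with $O(1/\epsilon)$ support vectors in expectation, at an additional cost of $O(Dd/\epsilon+N\log(1/\epsilon))$.*

*Proof.* Let $m=\lceil120/\epsilon\rceil$. The owner of example $j$ sends a Poisson number of copies of it, with mean $m\alpha_j$, to the root. The root broadcasts the total number $S$ of copies. This has the stated cost.

Given $\alpha$ and $S\ge1$, the copies are distributed as $S$ independent draws from $\alpha$. The diagonal of $H+\mathrm{Id}/C$ is at most $3$, so their empirical distribution $\hat\alpha$ satisfies $\mathbb E[f(\hat\alpha)\mid\alpha,S]\le f(\alpha)+3/S$. Hence $\mathbb E[(f(\hat\alpha)-f^*)1_{S\ge m/2}]\le\epsilon/10$. By the inequalities of Markov and Chebyshev, $\hat\alpha$ fails to be an $\epsilon$-solution with probability at most $1/10+4/m<1/3$. ∎

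## 4 Theoretical Analysis

### 4.1 Lower Bound for Randomized Protocols

We build a dataset in which $\Theta(1/\epsilon)$ positive examples, called matches, lie slightly closer to the negative class than the others. We first show that every $\epsilon$-solution gives noticeable weight to almost all matches. We then bound the number of matches that a node can recognize in terms of its own communication. Summing over the nodes gives the theorem.

#### 4.1.1 Setup

Assume (1). Let $\eta\le1/10$ be a small absolute constant with $1/\eta$ an integer. We choose $\eta$ first, then $c_0$, then $\epsilon_0$. Constants hidden in terms of the form $O(\eta\,\cdot)$ do not depend on $\eta$.

**A code.** There is an integer $a=a(\eta)\geq 1$ with the following property. For every power of two $Q\ge2$, the space $\mathbb R^m$ with $m=a\log Q$ contains unit vectors $\mathbf c_1,\dots,\mathbf c_Q$ whose pairwise inner products lie in $[0,\eta]$.

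To see this, draw $Q$ random words of length $\lceil4\eta^{-2}\ln Q\rceil$ over an alphabet of size $2/\eta$. By Hoeffding's inequality, two words agree in more than an $\eta$ fraction of positions with probability at most $Q^{-2}$. Take a family with no such pair, encode its letters as indicator vectors, normalize and pad with zeros.

**Parameters.** Let $c_1=\eta^2/(3a)$, $c_0=5/c_1$ and $Q=2^{\lfloor c_1\ell\rfloor}$. Let $s$ be the largest integer with $(2s^2+1)m\le d$. Put $k=\lfloor\eta/(s\epsilon)\rfloor$ and $\mu=ks/2$. Since $d\le\epsilon^{-2}$, we have $s\epsilon\le(2m)^{-1/2}$, so $k\ge1$ when $\epsilon_0$ is small. It follows that
$$(N/\epsilon)^4\le Q\le\sqrt n,\qquad\frac1\eta\le s=\Theta\big(\sqrt{d/\ell}\big),\qquad\frac\eta{2\epsilon}\le ks\le\frac\eta\epsilon.\tag{4}$$

**Points.** Reserve $2s^2+1$ disjoint groups of $m$ coordinates of $\mathbb R^d$, called slots and numbered from $0$. There are $k$ clusters. Every point of cluster $i$ has $\sqrt{2\ln(1/\epsilon)}\,\mathbf c_i$ in slot $0$. Its other coordinates form a unit vector, its *local part*, of one of two types:

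- $\mathbf c_q$ in one slot $j\in[2s^2]$, and zero elsewhere. We call this point $(i,j,q)$.
- $\mathbf c_{q_j}/s$ in each slot $j\in[s^2]$, for some $q_1,\dots,q_{s^2}\in[Q]$, and zero elsewhere.

The set $\mathcal X$ of these points has size $k(2s^2Q+Q^{s^2})\le Q^{2s^2+1}\le2^d$. The Gaussian kernel is at most $\epsilon$ between different clusters. Within a cluster it equals $e^{\langle u,u'\rangle-1}$, where $u$ and $u'$ are the local parts.

**Data.** Cluster $i$ contains:

- one negative example of the second type, whose indices $X_{i1},\dots,X_{is^2}$ are uniform in $[Q]$;
- for each $j\in[s^2]$ and $q\in[Q]$, a Poisson number of positive examples at $(i,j,q)$, with mean $1/(2s)$;
- for each $s^2<j\le2s^2$, one positive example at $(i,j,1)$, called a *filler*.

All these choices are independent. Each example is then given to an independent, uniformly random node.

A *match* is a positive example located at $(i,j,X_{ij})$ for some $i\in[k]$ and $j\in[s^2]$. The number $M$ of matches is Poisson with mean $\mu$. Let $\mathcal M'$ be a largest set of matches containing at most one match for each pair $(i,j)$ and at most $s$ in each cluster. Write $M'=|\mathcal M'|$. Then
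$$\mathbb E(M-M')\le k/2\le\eta\mu.\tag{5}$$
Indeed, repeated matches contribute at most $1/(8s^2)$ per pair $(i,j)$ in expectation. The number $Y$ of slots of a cluster that contain a match has mean and variance at most $s/2$. Therefore $\mathbb E(Y-s)_+\le\mathbb E(Y-\mathbb EY)^2/(2s)\le1/4$.

#### 4.1.2 Analysis

We first show that a good solution singles out the matches.

**Claim 1.** *There is a number $\omega\ge1/(14sk)$, independent of the data, such that every $\epsilon$-solution gives weight less than $\omega/2$ to at most $4(M-M')+O(\eta\mu)$ matches.*

*Proof.* Let $f_0$ be $e$ times the objective obtained by setting $K$ to zero between clusters. Then $|f_0-ef|\le e\epsilon$ on $\Delta$.

Let $\beta_i$ be the weight of the negative example of cluster $i$, and let $u_i^-$ be its local part. Let $A_i$ be the total weight of the positive examples of that cluster. We index positive examples by $p$ and write $u_p$ for their local parts. Put
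$$\chi(t)=e^t-1,\qquad\gamma=\chi(1/s)\in[1/s,\,1.1/s],\qquad\kappa=e-1+e/C\in[1.7,\,4.5].$$
Expanding (2) gives
$$f_0(\alpha)=F(A,\beta)+\kappa\sum_p\alpha_p^2+\sum_{\substack{p\ne p'\\ \text{same cluster}}}\alpha_p\alpha_{p'}\chi(\langle u_p,u_{p'}\rangle)-2\sum_i\beta_iG_i,\tag{6}$$
where $G_i=\sum_{p\text{ in cluster }i}\alpha_p\,\chi(\langle u_p,u_i^-\rangle)$ and
$$F(A,\beta)=e\Big(\sum_i(A_i-\beta_i)\Big)^2+\sum_i\big[(A_i-\beta_i)^2+\kappa\beta_i^2\big].$$
The coefficient of $\alpha_p$ in $G_i$ is $\gamma$ if $p$ is a match. Otherwise it lies in $[0,\eta\gamma]$, by convexity of $\chi$. In particular, $0\le G_i\le\gamma A_i$.

The form $F$ is positive definite and symmetric in the clusters. Its minimum $F^*$ on the hyperplane $\sum_i(A_i+\beta_i)=1$ is therefore attained at constant values $A_i=\bar A$ and $\beta_i=\bar\beta$. Minimizing over $\bar\beta$ gives $k\bar\beta=\big(2+\frac\kappa{2(ek+1)}\big)^{-1}$, so
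$$\frac1{3k}\le\bar\beta\le\bar A\le\frac1k.$$
Define $\omega=\bar\beta\gamma/\kappa$. Then $1/(14sk)\le\omega\le\bar\beta/s$.

*A lower bound on $f_0$.* Let $\Phi=F(A,\beta)-F^*$. On the hyperplane, $\Phi=F(A-\bar A,\beta-\bar\beta)$. This implies $\sum_i(\beta_i-\bar\beta)^2\le\Phi$ and $\sum_i(A_i-\bar A)^2\le2\Phi$, and hence $\sum_iA_i^2\le2/k+4\Phi$. Since $\gamma\le1/4$,
$$2\sum_i(\beta_i-\bar\beta)G_i\le\frac12\sum_i(\beta_i-\bar\beta)^2+2\gamma^2\sum_iA_i^2\le\Phi+\frac{4\gamma^2}k.$$
The third term of (6) is nonnegative. Non-matches contribute at most $2\bar\beta\eta\gamma$ to $2\bar\beta\sum_iG_i$. Completing the square for each match and using $1/s\le\eta$, we obtain for every $\alpha\in\Delta$
$$f_0(\alpha)\ge F^*-M\kappa\omega^2+\kappa\sum_{p\text{ match}}(\alpha_p-\omega)^2-O\Big(\frac\eta{sk}\Big).\tag{7}$$

*An upper bound on $\min f_0$.* Give weight $\bar\beta$ to each negative example and $\omega$ to each element of $\mathcal M'$. The matches of a cluster then weigh at most $s\omega\le\bar A$. Spread the rest of $\bar A$ evenly over the $s^2$ fillers of the cluster. Within a cluster, the positive examples used have orthogonal local parts, so the third term of (6) vanishes. Thus
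$$\min f_0\le F^*-M'\kappa\omega^2+\frac\kappa{s^2k}.\tag{8}$$

An $\epsilon$-solution satisfies $f_0(\alpha)\le\min f_0+3e\epsilon$, and $\epsilon\le\eta/(sk)$. Combining (7) and (8),
$$\sum_{p\text{ match}}(\alpha_p-\omega)^2\le(M-M')\omega^2+O\Big(\frac\eta{sk}\Big).$$
Each match of weight below $\omega/2$ contributes at least $\omega^2/4$ to the left side. Dividing by $\omega^2/4$ gives the claim. ∎

Next, we bound the number of matches that one node can find. The argument stops the transcript when a value of $X_i$ first becomes likely. Before that moment, the node cannot cheaply reveal whether it holds this value. Communication spent on learning $X_i$ thus yields a match with probability only about $\delta$.

**Claim 2.** *Alice and Bob have independent inputs. Bob's input determines independent uniform variables $X_i\in[Q]$, for $i\in\mathcal I$. Alice's input determines independent Bernoulli variables $B_{iq}$, for $(i,q)\in\mathcal I\times[Q]$, with a common mean in $(0,\delta]$, where $\delta<1$. They run a deterministic protocol with transcript $\tau$. Alice then outputs a set $\mathcal L$ of pairs $(i,q)$ with $B_{iq}=1$. With $\theta=Q^{-1/2}$,*
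$$\mathbb E\,\big|\{i:(i,X_i)\in\mathcal L\}\big|\le\theta\,\mathbb E|\mathcal L|+\theta\,\mathbb E|\tau|+\frac{4\delta\,(\mathbb E|\tau|+|\mathcal I|)}{\ln Q}.$$

*Proof.* We may assume $\mathbb E|\tau|<\infty$. Fix $(i,q)$. Let $P_t$ and $S_t$ be the conditional probabilities of $X_i=q$ and of $B_{iq}=1$ given the first $t$ bits. Keep them constant after the protocol ends. Both are martingales.

Given any prefix of $\tau$, the two inputs remain independent. A bit from Alice leaves $P_t$ unchanged, and a bit from Bob leaves $S_t$ unchanged. Let $T=T_{iq}$ be the first time at which $P_t>\theta$, with $T=\infty$ if there is none. Conditional independence gives
$$\Pr[X_i=q,\ (i,q)\in\mathcal L]\le\theta\Pr[(i,q)\in\mathcal L]+\mathbb E[1_{T<\infty}P_TS_T].\tag{9}$$

Let $\phi(x)=\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(S_0))$. This function is bounded and convex, and $\phi(S_0)=0$. Write $\mathbb E_t$ for expectation given the first $t$ bits. Whoever speaks next,
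$$\mathbb E_t\big[P_{t+1}\phi(S_{t+1})-P_t\phi(S_t)\big]=P_t\,\mathbb E_t\big[\phi(S_{t+1})-\phi(S_t)\big].$$
The last expectation is nonnegative, and $P_t\le\theta$ for $t<T$. Summing over $t<T$ and using bounded convergence,
$$\mathbb E[1_{T<\infty}P_T\phi(S_T)]\le\theta\,\mathbb E\phi(S_\infty)=\theta\,I(B_{iq};\tau).$$
The Donsker–Varadhan inequality gives $x\le\phi(x)+\ln(1+(e-1)S_0)\le\phi(x)+2\delta$. Therefore
$$\mathbb E[1_{T<\infty}P_TS_T]\le\theta\,I(B_{iq};\tau)+2\delta\Pr[X_i=q,\ T_{iq}<\infty].\tag{10}$$

It remains to bound $\pi_i=\Pr[T_{iX_i}<\infty]$. For each $q$ we have $\theta\Pr[T_{iq}<\infty]\le\mathbb E[1_{T<\infty}P_T]\le1/Q$. If $X_i$ were replaced by a copy independent of $\tau$, the event defining $\pi_i$ would thus have probability at most $1/(Q\theta)=\theta$. By data processing,
$$I(X_i;\tau)\ge\pi_i\ln(1/\theta)-\ln2,\qquad\text{so}\qquad\pi_i\le\frac{2(I(X_i;\tau)+1)}{\ln Q}.$$
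By independence, $\sum_iI(X_i;\tau)$ and $\sum_{i,q}I(B_{iq};\tau)$ are each at most the entropy of $\tau$, and hence at most $\mathbb E|\tau|$. Summing (9) and (10) over $(i,q)$ completes the proof. ∎

Together, the two claims give our main result.

**Theorem 2.** *Assume (1). There is a set $\mathcal X\subset\mathbb R^d$ of at most $2^d$ points such that, for the Gaussian kernel and every connected network on $N\ge2$ nodes, every randomized protocol for (2) has cost*
$$\Omega\Big(N\sqrt{d\,\min\{d,\log n\}}\,/\,\epsilon\Big).$$
*This holds even if, for each dataset, the protocol only has to succeed with probability $2/3$ over its coins and a uniformly random assignment of the examples to the nodes.*

*Proof.* Run a protocol of cost $\Gamma$ on the random input above. To keep the input legal, a node that receives more than $n/N$ examples keeps only $\lfloor n/N\rfloor$ of them, chosen by a fixed rule. The expected size of the dataset is $k+ks^2+\mu Q\le2\mu Q$. By (4) and Markov's inequality, an example is discarded with probability at most $N/(\epsilon\sqrt n)=o(1)$. Here $o(1)$ refers to $\epsilon_0\to0$.

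Let $\mathcal E$ be the event that nothing is discarded and the output is an $\epsilon$-solution. Then $\Pr[\mathcal E]\ge2/3-o(1)$.

For a node $v$, let $\mathcal I_v$ be the set of pairs $(i,j)\in[k]\times[s^2]$ such that the negative example of cluster $i$ was not assigned to $v$. Let $\mathcal L_v$ be the set of points $(i,j,q)$, with $(i,j)\in\mathcal I_v$, at which $v$ holds an example of weight at least $\omega/2$. If this set has more than $2/\omega$ elements, which cannot happen on $\mathcal E$, replace it by the empty set. Define
$$J=\sum_v\big|\{(i,j)\in\mathcal I_v:(i,j,X_{ij})\in\mathcal L_v\}\big|.$$

On $\mathcal E$, Claim 1 shows that at least $M-5(M-M')-O(\eta\mu)$ elements of $\mathcal M'$ have weight at least $\omega/2$. Each is counted by $J$, unless it shares a node with the negative example of its cluster. The expected number of matches that do so is $\mu/N\le\mu/2$. Also $\mathbb E[M1_{\mathcal E}]\ge\mu\Pr[\mathcal E]-\sqrt\mu$. With (5), this yields
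$$\mathbb EJ\ge\Big(\frac23-\frac12-O(\eta)-o(1)\Big)\mu\ge\frac\mu{10},\tag{11}$$
once $\eta$ and $\epsilon_0$ are small enough.

Now condition on the coins and on which nodes receive the negative examples and the fillers. By Poisson thinning, the numbers of examples at the points $(i,j,q)$, $j\le s^2$, on the various nodes are independent Poisson variables of mean $\delta=1/(2sN)$. The inputs of the nodes are therefore independent.

Apply Claim 2 with $v$ as Alice, the other nodes as Bob and $\mathcal I=\mathcal I_v$. The Bernoulli variables record which points $v$ received. Summing over $v$ and averaging over the conditioning,
$$\mathbb EJ\le\frac{2N\theta}\omega+2\theta\Gamma+\frac{8\delta\Gamma}{\ln Q}+\frac{4\delta Nks^2}{\ln Q}.$$
By (4), $\theta\le\delta/\ln Q$ when $\epsilon_0$ is small. Since $\delta Nks^2=\mu$ and $1/\omega\le28\mu$, the right side is at most $(60\mu+10\delta\Gamma)/\ln Q$. Comparing with (11), we get for small $\epsilon_0$
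$$\Gamma\ge\frac{\mu\ln Q}{200\,\delta}=\frac{Nks^2\ln Q}{200}=\Omega\Big(\frac{Ns\ell}\epsilon\Big)=\Omega\Big(\frac{N\sqrt{d\ell}}\epsilon\Big).\qquad∎$$

#### 4.1.3 Remarks

Random assignment is the default in the experiments of Bellet et al. Theorem 2 shows that it does not lower the worst-case cost on networks of bounded diameter. These include the star and the complete graph, the two topologies used in those experiments. The set $\mathcal X$ has diameter $O(\sqrt{\log(1/\epsilon)})$ times the kernel bandwidth.

### 4.2 Lower Bound for Deterministic Protocols

Without randomness, the cost of dFW is already necessary for small datasets. The reason is that nodes holding identical examples must verify that they do.

Let $\epsilon\le\epsilon_0$, $d\ge c_0\log(1/\epsilon)$ and $\mathcal X=\{0,\sqrt{2\ln(1/\epsilon)}\}^d$. The Gaussian kernel between distinct points of $\mathcal X$ is at most $\epsilon$. We use datasets with one negative example at the origin and positive examples at eight or more other points.

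Give a point that carries $m$ positive examples the *capacity* $g_m=m/(m+1/C)$. Note that $g_m\in[1/2,1]$ and $g_{m+1}-g_m\le1/6$ for $m\ge1$.

**Claim 3.** *Split the occupied positive points into two nonempty groups, of total capacities $g'$ and $g''$. In any $\epsilon$-solution, the share $P$ of the positive weight that lies on the first group satisfies*
$$\Big|P-\frac{g'}{g'+g''}\Big|\le\sqrt{48\,\epsilon\,g'}.$$

*Proof.* Let $\beta$ be the weight of the negative example and let $\alpha'$ be the normalized positive weights. Write $\alpha'(x)$ for the total weight of $\alpha'$ at the point $x$. Up to an error of $\epsilon$, the objective equals
$$(1-2\beta)^2+(1+1/C)\beta^2+(1-\beta)^2f_1(\alpha'),\qquad f_1(\alpha')=\sum_x\alpha'(x)^2+\frac{\|\alpha'\|_2^2}C.$$
An $\epsilon$-solution minimizes this expression to within $3\epsilon$. Its minimum is at most $9/16$, as seen at $\beta=1/2$, while $\beta\ge3/4$ gives at least $13/16$. So $\beta<3/4$, and $f_1(\alpha')\le\min f_1+48\epsilon$.

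By Cauchy–Schwarz, the least value of $f_1$ for a given $P$ is
$$\frac{P^2}{g'}+\frac{(1-P)^2}{g''}=\frac1{g'+g''}+\Big(\frac1{g'}+\frac1{g''}\Big)\Big(P-\frac{g'}{g'+g''}\Big)^2.$$
The claim follows. ∎

**Theorem 3.** *Let $\epsilon\le\epsilon_0$, $d\ge c_0\log(1/\epsilon)$ and $n\ge N/\epsilon$. For the Gaussian kernel on this set $\mathcal X$ and every connected network on $N\ge2$ nodes, every deterministic protocol for (2) has cost $\Omega(Nd/\epsilon)$.*

*Proof.* Let $k=\lfloor10^{-6}/\epsilon\rfloor$ and $U=2^{\lceil d/2\rceil}$. Among the nonzero points, fix $k$ anchors and $k$ classes of $U$ points, all disjoint. A vector $X\in[U]^k$ selects one point from each class. In the input indexed by $X$, every node holds one positive example at each selected point. One node $v_1$ also holds the negative example and one positive example at each anchor. There are at most $N/\epsilon$ examples in all.

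Let $v\ne v_1$. Suppose that $X$ and $X'$ differ in at least $k/2$ positions but produce the same transcript $\tau_v$. Give $X'$ to $v$ and $X$ to all the other nodes. On this mixed input, $v_1$ outputs the same weights as on input $X$. The share $P$ of the anchors is determined by these weights, so it is the same too.

The anchors have total capacity $kg_1$. The other points have total capacity $kg_N$ on input $X$. On the mixed input, their capacity is at least
$$kg_N+\tfrac k2(g_{N-1}+g_1-g_N)\ge k(g_N+1/6).$$
The two target values in Claim 3 thus differ by at least
$$\frac{g_1/6}{(g_1+g_N)(g_1+g_N+1/6)}\ge\frac1{52}>2\sqrt{48\,\epsilon k},$$
which is a contradiction.

Hence at most $2^kU^{k/2}$ vectors $X$ share any one transcript $\tau_v$. For uniform $X$, the entropy of $\tau_v$ is at least $k(d/4-1)$ bits, and so is $\mathbb E|\tau_v|$. Summing over the $N-1$ choices of $v$ gives the theorem. ∎

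### 4.3 Collecting the Support

We finally return to the output requirement of Bellet et al. Both $N$ and $D$ appear in the answer, multiplied by different functions of $d$.

**Theorem 4.** *Assume (1). On every connected network, the optimal randomized cost of the collected version, for the Gaussian kernel and the worst choice of $\mathcal X$, is*
$$\Omega\Big(\frac{N\sqrt{d\ell}+Dd}\epsilon\Big)\qquad\text{and}\qquad O\Big(\frac{N\sqrt{d\ell\log 2D}+Dd}\epsilon\Big).$$

*Proof.* The upper bound follows from Theorem 1 and Lemma 1. The first term of the lower bound is Theorem 2, and the second is proved in Appendix B. ∎

## 5 Related Work

### 5.1 Distributed SVM

The closest work is that of Bellet et al. (2014), whose bounds were described in the introduction. Linear classifiers with distributed examples have been studied by Balcan et al. (2012), Daumé III et al. (2012), Jin et al. (2017) and Braverman et al. (2019). In that setting, a combination of examples is about as cheap to send as one example, which fails for kernels. Kamp et al. (2019) study online kernel learning by exchanging support vectors. Cesa-Bianchi et al. (2014) prove lower bounds for methods that observe few kernel entries or use low-rank approximations. We know of no earlier matching bounds on the bits needed to solve (2) over a network.

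### 5.2 Sampling and Sketching

The components of Algorithm 1 are known. The outer loop is accelerated stochastic mirror descent (Tseng, 2008; Lan, 2012). Acharya et al. (2019) save communication by sparsifying mirror descent iterates through sampling. Clarkson et al. (2012) and Dai et al. (2014) optimize with unbiased kernel estimates. Alistarh et al. (2017) combine unbiased rounding with variable-length codes.

Correcting the error of a transmitted sample is also the idea behind the debiasing protocol of Gopalan et al. (2025). It estimates one bounded two-party expectation over $d$-bit inputs with $\tilde O(d/\epsilon)$ bits, which they show is optimal for general functions. Algorithm 1 uses positive semidefiniteness to correct all gradient entries with one short sketch.

### 5.3 Lopsided Set Disjointness

Placing codewords in slots is adapted from the reductions of Andoni et al. (2006) and Pătraşcu (2010), which go from lopsided set disjointness to near-neighbor search and partial match. Claim 2 can be seen as a counting version of their disjointness bounds, for product distributions. Its bound is linear in the communication, so it can be summed over nodes that rarely hold a match.

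Separating one node from the rest is standard in message passing (Phillips et al., 2012). Lower bounds under random partitions were developed by Chakrabarti et al. (2008). Theorem 3 follows the fooling-set approach to equality testing on graphs (see Alon et al., 2017).

## 6 Conclusion

In the range (1), and on networks of bounded diameter, the worst-case cost of the Gaussian-kernel SVM dual is $\Theta(N\sqrt{d\min\{d,\log n\}}/\epsilon)$ bits with public coins and $\Theta(Nd/\epsilon)$ bits deterministically. On general networks, a factor $\sqrt{\log 2D}$ remains between our randomized bounds. We also leave open whether the lower bounds persist when all examples lie within a constant number of bandwidths of each other.

## Appendix A: Proof of Theorem 1

We assume $b\log n\le d$ and begin with the statistics of one iteration.

**Claim 4.** *In iteration $t$, the coordinates of $z$ are centered and uncorrelated, and $\sum_j\mathbb Ez_j^2\le\sigma_t^2$. Moreover, $g^t=\nabla f(\tilde q)+\xi^t$, where $\xi^t$ is a sum of martingale differences $\xi^{t,i}$ generated in step 3, with*
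$$\sum_i\mathbb E\|\xi^{t,i}\|_\infty^2\le204\,\sigma_t^2/r.$$

*Proof.* We have $z=\sum_{i<t}c_{ti}(\tilde p^i-\hat p^i)$, with deterministic convex weights $c_{ti}\le2\lambda_t/\Lambda_t=4/(t+1)$. Given the history before $\hat p^i$ is drawn, the coordinates of $\tilde p^i-\hat p^i$ are independent and centered, and their variances sum to at most $1/\rho$. This proves the first statement.

The features are independent of $z$. By (3), every fixed set $\mathcal J$ of examples therefore satisfies
$$\mathbb E\Big(\sum_{j\in\mathcal J}z_j\varphi_j^l\Big)^2\le2\sum_{j\in\mathcal J}\mathbb Ez_j^2.\tag{12}$$
Let $\zeta_l=\langle z,\varphi^l\rangle$. Then
$$\xi^t=\frac2r\sum_l(\zeta_l\psi^l-Hz)+\frac2r\sum_l(m_l-\zeta_l)\psi^l.$$
Reveal the $r$ feature pairs one at a time, and then the individual roundings one at a time.

By (3), each term of the first sum is centered given what precedes it. By Jensen's inequality and (12),
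$$\mathbb E\|\zeta_l\psi^l-Hz\|_\infty^2\le4\,\mathbb E\|\zeta_l\psi^l\|_\infty^2\le48\sigma_t^2.$$
Each $m_l-\zeta_l$ is a sum of $N+1$ conditionally centered rounding errors, whose variances total at most $\sigma_t^2/2$. After multiplication by $\psi^l$, these contribute at most $3\sigma_t^2$. The overall sum is at most $(4/r^2)\cdot r\cdot51\sigma_t^2$. ∎

**Claim 5.** *Each iteration sends $O(N\sqrt{bd/\nu})$ bits in expectation.*

*Proof.* We send an integer $x$ with a prefix code of length $O(\log(2+x^2))$.

Step 2 broadcasts at most $\rho$ examples in expectation, at a cost of $O(N(1+\rho d))$.

In step 3, fix $l$ and let $Y_v$ be the sum over the subtree of $v$, in units of $\sigma_t/\sqrt N$. Each example and each node belongs to at most $h$ subtrees. So (12) gives
$$\sum_v\mathbb EY_v^2\le h(2N+N/4).$$
By Jensen's inequality, these integers take $O(N\log 2h)$ bits in total. The broadcast integer $m_l/\sigma_t$ has second moment at most $5/2$, so it takes $O(1)$ bits per edge. Step 3 thus costs $O(Nrb)$.

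In step 1, each node adds its own part of $Z$ to the values received from its children. It rounds the result up to an integer power of $e^{\nu/h}$ and forwards the exponent. Subtrees without examples send a flag instead. The root broadcasts its rounded value $\tilde Z$, which lies in $[Z,e^\nu Z]$.

Each exponent has magnitude $O((h/\nu)(\|L\|_\infty+\ln n))$. Step 4 gives $\mathbb E\|g^t\|_\infty=O(1+\rho^{-1/2})$, so $\mathbb E\|L\|_\infty$ is bounded by a polynomial in $d/\nu$. Step 1 therefore costs $O(N\log(2hd/\nu))$.

Since $1\le b\le d$, each of $1+\rho d$, $rb$ and $\log(2hd/\nu)$ is $O(\sqrt{bd/\nu})$. ∎

We now bound the error. Let $p^t$ be the exactly normalized version of $\tilde p^t$. Then $p^0$ is uniform, $p_j^t\propto p_j^{t-1}e^{-\lambda_tg_j^t}$ and $(1-\nu)p^t\le\tilde p^t\le p^t$. Let $\alpha^*$ be an optimal solution, and define
$$q^t=\mathrm{avg}_t(p),\qquad\alpha^t=\frac1{\Lambda_t}\sum_{i=1}^t\lambda_ip^i,\qquad\mathcal K_t=\mathrm{KL}(p^t\|p^{t-1}),$$
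with $\alpha^0=p^0$.

The entries of $H+\mathrm{Id}/C$ are at most $3$ in absolute value, and $\alpha^t-q^t=(\lambda_t/\Lambda_t)(p^t-p^{t-1})$. Since $3\lambda_t^2/\Lambda_t\le1/4$, Pinsker's inequality gives
$$\Lambda_tf(\alpha^t)\le\Lambda_t\big[f(q^t)+\langle\nabla f(q^t),\alpha^t-q^t\rangle\big]+\tfrac12\mathcal K_t.$$
Substitute $\Lambda_t\alpha^t=\Lambda_{t-1}\alpha^{t-1}+\lambda_tp^t$ and use convexity at $\alpha^{t-1}$ and $\alpha^*$:
$$\Lambda_t(f(\alpha^t)-f^*)\le\Lambda_{t-1}(f(\alpha^{t-1})-f^*)+\lambda_t\langle\nabla f(q^t),p^t-\alpha^*\rangle+\tfrac12\mathcal K_t.\tag{13}$$

We write $\nabla f(q^t)=(\nabla f(q^t)-\nabla f(\tilde q))+g^t-\xi^t$ and treat the three parts in turn. The first has sup norm at most $6\nu$, so it contributes at most $12\nu\lambda_t$. For the second, the update rule gives the identity
$$\lambda_t\langle g^t,p^t-\alpha^*\rangle=\mathrm{KL}(\alpha^*\|p^{t-1})-\mathrm{KL}(\alpha^*\|p^t)-\mathcal K_t.$$
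For the third, $\mathbb E\langle\xi^t,\alpha^*\rangle=0$, and the Donsker–Varadhan inequality gives
$$-\lambda_t\langle\xi^t,p^t\rangle-\tfrac12\mathcal K_t\le\tfrac12\Psi(-2\lambda_t\xi^t),\qquad\Psi(u)=\ln\sum_jp_j^{t-1}e^{u_j}.$$
We have $\Psi(0)=0$ and $\Psi(u+u')\le\Psi(u)+\langle\nabla\Psi(u),u'\rangle+\frac12\|u'\|_\infty^2$. Adding the martingale differences of Claim 4 one at a time,
$$\tfrac12\,\mathbb E\,\Psi(-2\lambda_t\xi^t)\le204\,\lambda_t^2\sigma_t^2/r\le34\,\nu\lambda_t.$$
The terms $\mathcal K_t$ cancel. Taking expectations in (13) and summing over $t$,
$$\mathbb Ef(\alpha^R)-f^*\le\frac{\ln n}{\Lambda_R}+46\nu\le47\nu.$$

It remains to correct the mass. The nodes hold a vector between $(1-\nu)\alpha^R$ and $\alpha^R$. Each node scales its weights down so that their sum is rounded down to a multiple of $\nu/N$. These multiples are added exactly along the tree. The root sends the total down one path to a node that has an example, and this node adds the missing mass, at most $2\nu$, to that example.

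The integers sent upward sum to at most $hN/\nu$, and the path has fewer than $h\le N$ edges. The correction therefore costs $O(N\log(2h/\nu))$ bits. The result $\alpha$ lies in $\Delta$, and $\|\alpha-\alpha^R\|_1\le4\nu$. Since $f$ is $6$-Lipschitz on $\Delta$ for the $\ell_1$ norm,
$$\mathbb Ef(\alpha)-f^*\le71\nu\le\epsilon/20.\qquad∎$$

## Appendix B: The Cost of Collection

We prove the term $\Omega(Dd/\epsilon)$ of Theorem 4, by adapting the counting argument of Bellet et al. to randomized protocols.

Use $\mathcal X$, $k$ and $U$ from Section 4.2, now with $2k$ disjoint classes and no anchors. Take two nodes at distance $D$ and assign $k$ classes to each. Each of the two holds one positive example drawn uniformly from each of its classes. The first also holds the negative example.

Suppose that an $\epsilon$-solution gives zero weight to $k_0\ge1$ positive examples. Claim 3 gives $k_0/(2k)\le\sqrt{48\epsilon k_0}$, so $k_0\le192\epsilon k^2\le k/2$. The support thus contains at least $k/2$ positive examples from each of the two nodes.

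Breadth-first layers around the first node give $D$ edge-disjoint cuts that separate it from the second. For each cut, one of the two sides outputs the support of an $\epsilon$-solution with probability at least $1/3$.

Fix the coins and the input of that side. Simulate its nodes under a fixed schedule, supplying bits from across the cut as they are requested. Its output is then a function of the string of supplied bits. Any given list is correct with probability at most $U^{-k/2}$, because it must name $k/2$ examples from the other side. The probability of producing a correct list from at most $B$ bits is therefore at most $2^{B+1}U^{-k/2}$.

For $B=kd/8$, this is below $1/6$. Each of the $D$ cuts thus carries at least $B/6=\Omega(d/\epsilon)$ bits in expectation. ∎
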